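# A Direct Proof of the Adly–Bourdin Theorem on Positively Homogeneous Variational Inequalities under Polyhedricity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a variational inequality in a Hilbert space, with a Lipschitz continuous, strongly monotone operator and a proper closed convex positively homogeneous function. Adly and Bourdin proved that its solution has a one-sided derivative with respect to a parameter in the right-hand side, and that this derivative solves a complementarity problem. Their assumptions are differentiability of the right-hand side, semi-differentiability of the operator at the reference solution, and a polyhedricity condition on the subdifferential of the function at the origin. We prove the same theorem by inserting one test vector in the inequality and then using density. The proof involves no epi-derivative, no weak limit and no differentiability theorem for projections or resolvents.

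**Keywords:** Variational inequalities, complementarity problems, polyhedricity, semi-differentiability, error estimates.

**2020 Mathematics Subject Classification:** 47J20, 49J40, 90C33, 49J52.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $\mathcal A(\mathcal H)$ for the class of Lipschitz continuous strongly monotone maps $\mathcal H\to\mathcal H$, and $\Gamma_0(\mathcal H)$ for the class of proper closed convex functions $\mathcal H\to\mathbb R\cup\{+\infty\}$. *Positive homogeneity* of $\Phi$ means that $\Phi(\lambda v)=\lambda\Phi(v)$ whenever $\lambda>0$ and $v\in\mathcal H$. Derivatives at $t=0$ are taken from the right and in norm. The remaining notation, which is that of [2], is collected in Section 2.1.

### 1.1. Variational inequalities and complementarity problems

For $(A,\Phi)\in\mathcal A(\mathcal H)\times\Gamma_0(\mathcal H)$ and $f\in\mathcal H$, exactly one $u\in\mathcal H$ with $\Phi(u)<+\infty$ satisfies the *variational inequality*

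$$\langle A(u)-f,v-u\rangle+\Phi(v)-\Phi(u)\ge 0,\qquad\forall v\in\mathcal H. \tag{VI}$$

This is the basic existence theorem of the subject [5, Proposition 31], a consequence of the contraction principle.

Suppose that $\Phi$ is the indicator function of a nonempty closed convex cone $K$. Testing with $v=0$ and $v=2u$ shows that (VI) is then equivalent to the *complementarity problem*

$$K\ni u\perp A(u)-f\in K^\star, \tag{CP}$$

where $K^\star$ is the dual cone. Thus (CP) is also uniquely solvable.

### 1.2. Differentiability of the solution in the literature

**Linear operators.** Mignot [13] and Haraux [11] proved that the projection onto a polyhedric set is directionally differentiable. Christof and Wachsmuth [6, Theorem 2.3] dualized (VI) in order to apply these results when $A$ is linear, $\Phi$ is positively homogeneous and $\partial\Phi(0)$ is polyhedric.

**Nonlinear operators through second-order calculus.** Adly and Bourdin [2] removed the linearity assumption. Their argument combines Do's computation of the second epi-derivative of a support function [8, Example 2.10] with the sensitivity theorem [1, Theorem 4.15], which rests on Attouch's theorem. Christof and Wachsmuth [7] developed a general theory that avoids Attouch's theorem. It works with second subderivatives and weak cluster points of difference quotients, and it requires a linear expansion of $A$, such as Fréchet differentiability provides.

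**Nonlinear operators through resolvents.** The shortest route to Theorem 1.1 that we can assemble from the literature has three stages.

1. Moreau's decomposition [14] writes the resolvent of $\partial\Phi$ as $\mathrm{Id}-\mathrm{proj}_{\partial\Phi(0)}$.
2. The Haraux–Mignot theorem differentiates this projection. Its classical proof identifies the weak cluster points of the difference quotients and then upgrades weak convergence to strong convergence.
3. A theorem of Wachsmuth [16, Theorem 12] transfers differentiability from the resolvent to the solution of (VI). Its proof constructs exact solutions of nearby problems and uses the Lipschitz dependence of the solution on the data.

See also Levy [12] for nonlinear inequalities over polyhedric sets.

### 1.3. Main result, contributions and structure of the paper

The following statement is [2, Theorem 1.1], with the same hypotheses and the same conclusion.

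**Theorem 1.1 (Adly–Bourdin).** *Let $A\in\mathcal A(\mathcal H)$ and let $\Phi\in\Gamma_0(\mathcal H)$ be positively homogeneous. For $t\ge0$, let $f_t\in\mathcal H$ and let $u_t$ solve*

$$\langle A(u_t)-f_t,v-u_t\rangle+\Phi(v)-\Phi(u_t)\ge0,\qquad\forall v\in\mathcal H. \tag{VI$_t$}$$

*Put $C:=\partial\Phi(0)$ and $w_0:=f_0-A(u_0)$. Suppose that $t\mapsto f_t$ has a derivative $f_0'$ at $t=0$, that $A$ is semi-differentiable at $u_0$, and that $C$ is polyhedric at $w_0$ for $u_0$. Then $t\mapsto u_t$ has a derivative $u_0'$ at $t=0$, and $u_0'$ is the only solution of*

$$K\ni u_0'\perp D_sA(u_0)(u_0')-f_0'\in K^\star,\qquad\text{where } K:=\mathrm T_{\mathrm N_C(w_0)}(u_0). \tag{CP$'_0$}$$

**Contributions with respect to earlier work.** Our contribution is the proof.

(i) One inequality, Lemma 2.2, replaces all three stages above. It compares $u_t$ with a point moving along a straight line. Convergence in norm is obtained directly, without even a preliminary bound on the difference quotients.

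(ii) Besides the standard properties of the cones defined in Section 2.1, we quote two facts. The first is the existence theorem of Section 1.1, which is needed already to state Theorem 1.1. The second is that a function in $\Gamma_0(\mathcal H)$ is the supremum of its continuous affine minorants [9, Chapter I, Proposition 3.1].

(iii) Several ingredients are borrowed. Testing along radial directions and concluding by density goes back to [11, 13]. Solving the limit problem first, and then comparing $u_t$ with an approximate solution, is the strategy of [16], the work closest to ours. The computation in Lemma 2.2 is of a kind familiar from error analysis, as in Falk's estimate [10] and in a posteriori bounds based on duality [3, 15].

(iv) The simplification comes from allowing the comparison point and its multiplier to violate the subgradient relation. The violation costs only the term $-t^2\langle\eta,\zeta\rangle$ in (3) below, so the two can be approximated independently and no resolvent is needed to couple them. We have not seen this argument used to prove Theorem 1.1.

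**Structure of the paper.** Section 2.1 fixes the definitions, Section 2.2 proves the theorem, and Section 2.3 illustrates the argument in the plane. Section 3 concludes. Appendix A proves a classical lemma on positively homogeneous functions.

## 2. Proof of Theorem 1.1 and illustrative examples

### 2.1. Reminders from convex and variational analysis

If $\Phi(u)$ is finite, then $w\in\partial\Phi(u)$ means that $\Phi(v)\ge\Phi(u)+\langle w,v-u\rangle$ for every $v\in\mathcal H$. For $S\subset\mathcal H$ we set

$$S^\circ:=\{w\mid \langle w,v\rangle\le0\ \ \forall v\in S\},\qquad S^\star:=-S^\circ,$$

and $u^\perp$ is the set of vectors orthogonal to $u$.

Let $S$ be closed and convex, and let $x\in S$. The *radial*, *normal* and *tangent* cones to $S$ at $x$ are

$$\mathrm R_S(x):=\bigcup_{\lambda>0}\lambda(S-x),\qquad \mathrm N_S(x):=(S-x)^\circ,\qquad \mathrm T_S(x):=\mathrm N_S(x)^\circ=\overline{\mathrm R_S(x)}.$$

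By convexity, $d\in \mathrm R_S(x)$ implies that $x+td\in S$ for all small $t>0$. The set $S$ is *polyhedric* at $x$ for $u\in\mathrm N_S(x)$ if

$$\mathrm T_S(x)\cap u^\perp=\overline{\mathrm R_S(x)\cap u^\perp}.$$

For $A\in\mathcal A(\mathcal H)$ we fix a modulus $\alpha>0$ of strong monotonicity, so that $\langle A(u)-A(v),u-v\rangle\ge\alpha\|u-v\|^2$ for all $u,v$. The map $A$ is *semi-differentiable* at $u_0$ if

$$D_sA(u_0)(z):=\lim_{t\downarrow0,\ z'\to z}\frac{A(u_0+tz')-A(u_0)}{t}$$

exists for every $z\in\mathcal H$. The maps $z\mapsto (A(u_0+tz)-A(u_0))/t$ have the same Lipschitz constant and modulus as $A$, and hence so does their pointwise limit. Therefore $D_sA(u_0)\in\mathcal A(\mathcal H)$.

### 2.2. Proof of Theorem 1.1

The first lemma is classical (see [4, Proposition 16.18] or [2, Lemma 2.2]). It is proved in Appendix A.

**Lemma 2.1.** *Let $\Phi\in\Gamma_0(\mathcal H)$ be positively homogeneous and let $C:=\partial\Phi(0)$. Then*

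$$\Phi(v)=\sup_{w\in C}\langle w,v\rangle,\qquad\forall v\in\mathcal H. \tag{1}$$

*Moreover, $w_0\in\partial\Phi(u_0)$ implies $w_0\in C$ and $u_0\in\mathrm N_C(w_0)$.*

We now work in the setting of Theorem 1.1 and abbreviate

$$B:=D_sA(u_0),\qquad N:=\mathrm N_C(w_0).$$

The inequality (VI$_0$) says that $w_0\in\partial\Phi(u_0)$. Hence $w_0\in C$ and $u_0\in N$, and $K=\mathrm T_N(u_0)$ is well defined. The next lemma does not use polyhedricity.

**Lemma 2.2.** *For all $\zeta\in\mathrm R_N(u_0)$ and $\eta\in\mathrm R_C(w_0)\cap u_0^\perp$,*

$$\alpha^2\,\limsup_{t\downarrow0}\Big\|\frac{u_t-u_0}{t}-\zeta\Big\|^2\le\|f_0'-B(\zeta)-\eta\|^2-2\alpha\langle\eta,\zeta\rangle. \tag{2}$$

*Proof.* For small $t>0$ we have

$$v:=u_0+t\zeta\in N\qquad\text{and}\qquad w:=w_0+t\eta\in C.$$

By (1), the first inclusion gives $\Phi(v)=\langle w_0,v\rangle$ and the second gives $\Phi(u_t)\ge\langle w,u_t\rangle$. Since $\eta\perp u_0$, we also have $\langle w_0,v\rangle=\langle w,v\rangle-t^2\langle\eta,\zeta\rangle$. Thus

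$$\Phi(v)-\Phi(u_t)\le\langle w,v-u_t\rangle-t^2\langle\eta,\zeta\rangle. \tag{3}$$

Put $r:=f_t-A(v)-w$. Strong monotonicity, (VI$_t$) tested with $v$, and (3) give in turn

$$\begin{aligned}
\alpha\|u_t-v\|^2&\le\langle A(u_t)-A(v),u_t-v\rangle\\
&\le\langle f_t-A(v),u_t-v\rangle+\Phi(v)-\Phi(u_t)\\
&\le\langle r,u_t-v\rangle-t^2\langle\eta,\zeta\rangle .
\end{aligned}$$

Multiplying by $2\alpha$ and using $2\alpha\langle r,u_t-v\rangle\le\|r\|^2+\alpha^2\|u_t-v\|^2$, we obtain

$$\alpha^2\|u_t-v\|^2\le\|r\|^2-2\alpha t^2\langle\eta,\zeta\rangle .$$

Divide by $t^2$. Then (2) follows, because

$$\frac rt=\frac{f_t-f_0}{t}-\frac{A(u_0+t\zeta)-A(u_0)}{t}-\eta\ \longrightarrow\ f_0'-B(\zeta)-\eta\qquad\text{as }t\downarrow0.\qquad\square$$

*Proof of Theorem 1.1.* Since $B\in\mathcal A(\mathcal H)$ and $K$ is a nonempty closed convex cone, (CP$'_0$) has a unique solution $z$. With $y:=f_0'-B(z)$, this reads

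$$z\in K,\qquad y\in K^\circ,\qquad\langle y,z\rangle=0.$$

As $N$ is a convex cone containing $u_0$, the set $N-u_0\subset K$ contains $N$ and $\pm u_0$. Hence

$$y\in N^\circ\cap u_0^\perp=\mathrm T_C(w_0)\cap u_0^\perp .$$

By polyhedricity, $y$ is the limit of a sequence $\eta_k\in\mathrm R_C(w_0)\cap u_0^\perp$. Since $K=\overline{\mathrm R_N(u_0)}$, $z$ is the limit of a sequence $\zeta_k\in\mathrm R_N(u_0)$. For every $k$, Lemma 2.2 and the triangle inequality give

$$\limsup_{t\downarrow0}\Big\|\frac{u_t-u_0}{t}-z\Big\|\le\|\zeta_k-z\|+\frac1\alpha\Big(\|f_0'-B(\zeta_k)-\eta_k\|^2-2\alpha\langle\eta_k,\zeta_k\rangle\Big)^{1/2}.$$

The right-hand side tends to $0$ as $k\to\infty$, because $B$ is continuous, $f_0'-B(z)-y=0$ and $\langle y,z\rangle=0$. Therefore $u_0'$ exists and equals $z$. $\square$

**Remark 2.3.** The argument also applies to some functions that are not positively homogeneous. Keep the assumptions on $A$ and $f_t$, take any $\Phi\in\Gamma_0(\mathcal H)$, and consider the closed convex sets

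$$F:=\{v\mid w_0\in\partial\Phi(v)\}\ni u_0,\qquad G:=\partial\Phi(u_0)\ni w_0 .$$

If $v=u_0+t\zeta\in F$ and $w=w_0+t\eta\in G$, then

$$\Phi(v)-\Phi(u_0)\le t\langle w_0,\zeta\rangle\qquad\text{and}\qquad\Phi(u_0)-\Phi(u_t)\le\langle w,u_0-u_t\rangle .$$

The sum of these two inequalities is (3). Hence (2) holds for all $\zeta\in\mathrm R_F(u_0)$ and $\eta\in\mathrm R_G(w_0)$. The same passage to the limit then proves the conclusion of Theorem 1.1 with $K:=\mathrm T_F(u_0)$, provided that

$$\mathrm T_F(u_0)^\circ\subset\mathrm T_G(w_0). \tag{4}$$

For instance, let $\Phi$ be the indicator function of a nonempty closed convex set $S$. Then $\mathrm T_F(u_0)=\overline{\mathrm R_S(u_0)\cap w_0^\perp}$ and $\mathrm T_G(w_0)^\circ=\mathrm T_S(u_0)\cap w_0^\perp$. So (4) holds when $S$ is polyhedric at $u_0$ for $w_0$, and taking $A=\mathrm{Id}$ recovers the Haraux–Mignot theorem for projections.

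### 2.3. An example and a counterexample

Take $\mathcal H=\mathbb R^2$, $A=\mathrm{Id}$ and $\Phi=\|\cdot\|$. Then $\alpha=1$, $C$ is the closed unit disc, and $u_t=(1-\|f_t\|^{-1})f_t$ whenever $\|f_t\|\ge1$. In both cases below,

$$w_0=(1,0),\qquad N=\mathbb R_+\times\{0\},\qquad \mathrm R_C(w_0)=\{(a,b)\mid a<0\}\cup\{0\}.$$

**Example 2.4.** Let $f_t=(1+t,t)$. Then $u_0=0$, so polyhedricity holds, and we find $K=N$, $z=(1,0)$ and $y=(0,1)$.

Every pair $(\zeta,\eta)$ allowed in Lemma 2.2 and close to $(z,y)$ has $\langle\eta,\zeta\rangle<0$. Exact complementarity therefore cannot be preserved along the approximation, which is why (2) allows for a defect. For $\zeta=z$ and $\eta=(-\varepsilon,1)$ with $\varepsilon>0$, the right-hand side of (2) equals $\varepsilon^2+2\varepsilon$. Letting $\varepsilon\downarrow0$ gives $u_0'=(1,0)$, in agreement with the explicit formula for $u_t$.

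**Counterexample 2.5** (from [2, Counterexample 2.8])**.** Let $f_t=2(\cos t,\sin t)$. Then $u_0=(1,0)$, $K=\mathbb R\times\{0\}$, $z=0$ and $y=(0,2)$.

Lemma 2.2 still holds. However, $\mathrm R_C(w_0)\cap u_0^\perp=\{0\}$, so the sequence $(\eta_k)$ does not exist. This is the only step of the proof that fails, and the conclusion fails with it, since $u_0'=(0,1)\ne z$.

## 3. Conclusion

Under the hypotheses of Theorem 1.1, inequality (2) bounds the asymptotic distance from the difference quotients to a radial direction by two terms: a residual and a complementarity defect. Both vanish at the solution of (CP$'_0$), and polyhedricity ensures that this solution and its multiplier can be approached by directions for which (2) holds.

Condition (4) is sufficient for the same conclusion without homogeneity, which bears on a question raised in [2, Section 3]. We make no claim that it is necessary.

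## A. Proof of Lemma 2.1

Let $\langle w,\cdot\rangle+c$ be a continuous affine minorant of $\Phi$. By homogeneity,

$$\lambda\langle w,v\rangle+c\le\lambda\Phi(v),\qquad\forall\lambda>0,\ \forall v\in\mathcal H.$$

Dividing by $\lambda$ and letting $\lambda\to\infty$ gives $\langle w,\cdot\rangle\le\Phi$. Letting $\lambda\downarrow0$ at a point where $\Phi$ is finite gives $c\le0$.

Thus every continuous affine minorant lies below a continuous linear one, and $\Phi$ is the supremum of its continuous linear minorants. In particular $\Phi(0)=0$, so these minorants are exactly the maps $\langle w,\cdot\rangle$ with $w\in C$. This proves (1).

Now let $w_0\in\partial\Phi(u_0)$. Apply the above to the minorant $\langle w_0,\cdot\rangle+\Phi(u_0)-\langle w_0,u_0\rangle$. We get $w_0\in C$ and $\Phi(u_0)\le\langle w_0,u_0\rangle$. By (1), the latter inequality means that $u_0\in\mathrm N_C(w_0)$. $\square$
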